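\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{geometry,enumitem,graphicx}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}{Result}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\ms}[1]{\mathscr{#1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Weyl}{Weyl}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator*{\E}{\mathbb{E}}

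\title{Three copies suffice for Bell sampling on qudits: optimal conjugation, stabiliser group learning, and stabiliser size testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bell sampling reveals the Pauli symmetries of a multi-qubit state through measurements on two copies. Allcock, Doriguello, Ivanyos, and Santha extended it to qudits of every dimension $d$ with measurements on eight copies, using a unitary that complex-conjugates four copies of a stabiliser state up to a Pauli operator. Holt and Subramanian later lowered eight to five. We determine the optimal number for every $d$: it is \emph{three} if $d$ has a prime factor congruent to $3$ modulo $4$, and \emph{two} otherwise. Smaller measurements need exponentially many samples. When $4\mid d$, our sampler is first calibrated by single-copy measurements, and we prove that adaptivity cannot be avoided. We also settle the conjugation problem. A channel can turn $k$ copies of every $n$-qudit stabiliser state into $m$ copies of its conjugate, up to a Pauli operator, if $\mb{A}\mb{A}^\top=-\mb{I}$ for some $\mb{A}\in\Z_d^{m\times k}$; otherwise the worst-case fidelity of every channel is exponentially small. We give three applications, valid for all $d\geq2$:
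\begin{itemize}
\item Solving the Hidden Stabiliser Group Problem in polynomial time with the least possible number of copies per measurement;
\item Testing whether a state has stabiliser size at least $d^t$ or is $\varepsilon$-far from this property, for \emph{every} $\varepsilon$, which answers a question of Allcock et al. The sample complexity is optimal for all prime powers $d$. For prime $d$ it is $\Theta((n-t+1)/\varepsilon)$, which improves the earlier $O(n/\varepsilon)$ even for qubits;
\item Distinguishing Haar-random states from outputs of Clifford circuits with $t<n/2$ single-qudit non-Clifford gates using $O(t+1)$ copies in place of $O(n)$.
\end{itemize}
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Stabiliser states underlie much of quantum error correction and of the classical simulation of quantum circuits~\cite{Got97,AG04}. The standard way to detect stabiliser structure in an unknown state is \emph{Bell sampling}~\cite{Mon17}, together with its difference variant~\cite{GNW21}. On qubits it gives efficient algorithms for learning stabiliser groups, for testing their size, and for attacking candidate pseudorandom states~\cite{GIKL24,GIKL25}. Much of its appeal is that only two copies of the state are ever held at once.

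On qudits the direct analogue fails~\cite{ADIS24}. Allcock, Doriguello, Ivanyos, and Santha~\cite{ADIS25} found a replacement that works in every dimension $d$. Their main theorem uses a representation of $d-1$ as a sum of four squares to conjugate four copies of a stabiliser state, up to a Pauli operator. Pairing these with four more copies gives \emph{skewed Bell sampling}, which has since been applied to agnostic learning~\cite{QXFL26}. Holt and Subramanian~\cite{HS26} showed that five copies at a time are enough. Neither work shows how many copies are necessary.

Here we find the optimal form of both the sampler and the conjugation theorem in every dimension. We then sharpen the applications given in~\cite{ADIS25}.

\subsection{Optimal Bell sampling on qudits}

Put $\omega\triangleq e^{2\pi i/d}$. For $\x=(\mb{v},\mb{w})\in\Z_d^{2n}$, the Weyl operator $\W_\x$ acts on $n$ qudits by $\W_\x|\mb{q}\rangle\triangleq\omega^{\mb{v}\cdot\mb{q}}|\mb{q}+\mb{w}\rangle$. We omit the customary overall phase, which plays no role here. The \emph{unsigned stabiliser group} of a state $\rho$, pure or mixed, is
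\[
\Weyl(\rho)\triangleq\{\x\in\Z_d^{2n}:|\Tr[\rho\W_\x]|=1\},
\]
and its cardinality is the \emph{stabiliser size} of $\rho$. We write $[\cdot,\cdot]$ for the symplectic product. The next definition isolates what the applications need from a Bell sampler.

\begin{definition}[Bell distribution]\label{def:bell}
For a distribution $\mu$ on $\Z_d^{2n}$ let $\widehat\mu(\x)\triangleq\E_{\y\sim\mu}\omega^{[\x,\y]}$. We call $\mu$ a \emph{Bell distribution} of $\rho$ if $\widehat\mu$ is real and
\[
\mb{1}[\x\in\Weyl(\rho)]\leq\widehat\mu(\x)\leq|\Tr[\rho\W_\x]|^2\qquad\forall\x\in\Z_d^{2n}.
\]
\end{definition}

Bell difference sampling on qubits has this property, and so does each of the four outputs of skewed Bell difference sampling. For a stabiliser state, the only Bell distribution is the uniform distribution on its unsigned stabiliser group.

Two arithmetic functions govern the problem. Let $s(d)\in\{1,2,3,4\}$ be the least number of squares whose sum is $-1$ modulo $d$ (see Fact~\ref{fact:level}), and let
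\[
c(d)\triangleq\begin{cases}3&\text{if some prime }p\equiv3\ (\operatorname{mod}4)\text{ divides }d,\\2&\text{otherwise.}\end{cases}
\]

\begin{result}[Theorem~\ref{thm:main}]\label{res:main}
For every $d\geq2$ and every $n$-qudit state $\rho$, one can draw independent samples from a Bell distribution of $\rho$, each with two measurements on $c(d)\leq3$ copies and in $O(n^2)$ time. If $4\mid d$, the sampler is calibrated once beforehand. Calibration takes $r\leq\lceil\log_2\log_2d\rceil$ rounds of $O(n+\log(r/\delta))$ single-copy measurements and fails with probability at most $\delta$.
\end{result}

No promise on $\rho$ is needed. After a successful calibration, any number of exact samples can be drawn. In particular, two copies suffice whenever $d$ is a power of two, although $8\mid d$ is the worst case for earlier methods.

The idea is as follows. The operators $\W_{\x}\otimes\W_{a_2\x}\otimes\cdots\otimes\W_{a_c\x}$ with labels $\x$ and $\y$ commute exactly when $(1+a_2^2+\cdots+a_c^2)[\x,\y]=0$. Asking this for all $\x,\y$ forces $c\geq s(d)+1$. However, we only need it on some known submodule that contains $\Weyl(\rho)$. Take $d=4$. The operators $\W_{2\x}$ already commute, so single copies suffice to find a submodule $\ms{K}$ that contains $2\Weyl(\rho)$ and is orthogonal to $\Weyl(\rho)$. On $\{\x\in\ms{K}^\perp:2\x\in\ms{K}\}$ the symplectic product is even, so $1+1$ is now a good enough sum of squares. In general, each round halves the exponent of $2$ that obstructs commutation.

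Our second result shows that neither the number of copies nor the use of adaptivity can be improved. It is phrased in terms of the Hidden Stabiliser Group Problem of Section~\ref{sec:intro-hsg}.

\begin{result}[Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}]\label{res:lower}
Fix $d$. Consider algorithms that measure fewer than $c(d)$ copies at a time, or that are non-adaptive and measure at most $s(d)$ copies at a time. Such algorithms need $\Omega(2^{n/2})$ copies to solve the Hidden Stabiliser Group Problem for pure states with gap $\frac12$, or to draw $17n$ independent samples from a Bell distribution.
\end{result}

For $d=8$, for example, $O(n)$ adaptive two-copy measurements solve a problem that needs exponentially many non-adaptive four-copy measurements. Our third result says exactly when stabiliser states can be conjugated.

\begin{result}[Theorem~\ref{thm:conj}]\label{res:conj}
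Fix $d,k,m$. If $\mb{A}\mb{A}^\top=-\mb{I}$ for some $\mb{A}\in\Z_d^{m\times k}$, then a channel maps $|\St\rangle^{\otimes k}$ to $|\St^\ast\rangle^{\otimes m}$ for every $n$-qudit stabiliser state $|\St\rangle$, up to a Pauli operator depending on $|\St\rangle$. Otherwise, every channel has worst-case fidelity $O(2^{-n/2})$ at this task.
\end{result}

Thus one conjugate copy costs exactly $s(d)$ input copies. The least $k$ for which $k$ copies can be turned into $k$ conjugate copies is $s(d)\leq2$ if $4\nmid d$, and $4$ if $4\mid d$. The positive half of Result~\ref{res:conj} is the construction of~\cite{ADIS25} with a rectangular matrix. Our contribution is the converse, which covers arbitrary channels.

\paragraph*{Related work.}
Hinsche, Eisert, and Carrasco~\cite{HEC25} learn stabiliser groups by Fourier sampling on $\Theta(d)$ copies at a time. The closest work to ours is that of Holt and Subramanian~\cite{HS26}, who introduced the operators $\bigotimes_i\W_{a_i\x}$ and Fourier difference sampling for general projective representations. Our uncalibrated sampler, which acts on $s(d)+1$ copies, is their construction. So for $4\nmid d$ the new part of Results~\ref{res:main} and~\ref{res:lower} is optimality. For $4\mid d$ the algorithm is new too, and it lowers four or five copies to two or three.

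For qubits, exponential single-copy lower bounds for learning small stabiliser groups are known~\cite{CK26}. Full stabiliser states are easier, and in prime dimension they can be learned from single copies~\cite{BEGMS26}. Our proof of Result~\ref{res:lower} follows the transcript method of~\cite{CCHL21,CGY24}. N\"oller et al.~\cite{NTGK25} used this method, with norm bounds on averages of Weyl operators, to show that estimating all $|\Tr[\rho\W_\x]|$ requires $d$ copies at a time when $4\nmid d$. Orthogonal groups and quadratic forms modulo $d$ appear in the theory of Clifford tensor powers~\cite{GNW21,MG22}, and~\cite{MG22} uses them to conjugate black-box Clifford unitaries.

\subsection{Applications}

Throughout, $d=\prod_{i=1}^\ell p_i^{k_i}$ with primes $p_1<\cdots<p_\ell$. Following~\cite{ADIS25}, we charge unit time for one- and two-qudit gates, computational basis measurements, and arithmetic in $\Z_d$. Integers that depend only on $d$ are precomputed. The constants in the complexities of our algorithms do not depend on $d$. Table~\ref{tab:results} compares them with earlier work.

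\subsubsection{Hidden Stabiliser Group Problem}\label{sec:intro-hsg}

This problem~\cite{HEC25,ADIS25} asks for $\Weyl(\rho)$, given copies of $\rho$ and the promise that $|\Tr[\rho\W_\x]|\leq1-\varepsilon$ for all $\x\notin\Weyl(\rho)$. We call $\varepsilon$ the gap. Stabiliser states have gap $1$.

\begin{result}[Theorem~\ref{thm:hsg}]
The Hidden Stabiliser Group Problem can be solved in polynomial time with measurements on $c(d)$ copies. Apart from calibration, $O((n+\log\ell)/\varepsilon)$ copies are used.
\end{result}

\subsubsection{Stabiliser size property testing}

Grewal, Iyer, Kretschmer, and Liang~\cite{GIKL25} test the stabiliser size of an $n$-qubit state with $O(n/\varepsilon)$ copies. The qudit tester of~\cite{ADIS25} uses $O(\frac n\varepsilon\sum_ik_i)$ copies and assumes $\varepsilon=O(d^{-2})$. Widening this range is posed there as an open problem.

\begin{result}[Theorems~\ref{thm:size} and~\ref{thm:sizelower}]\label{res:size}
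Let $1<K\leq d^n$ and $\lambda\triangleq\min\{\lfloor\log_{p_1}(d^n/K)\rfloor,\,n\ell\}$. For every $\varepsilon\in(0,1]$, one can decide with $O((\lambda+1)/\varepsilon)$ copies and in polynomial time whether a state has stabiliser size at least $K$ or has fidelity at most $1-\varepsilon$ with all such states. If $d$ is a prime power and $\varepsilon\leq\frac1{27}$, then $\Omega((\lambda+1)/\varepsilon)$ copies are necessary.
\end{result}

The earlier testers wait until the \emph{span} of the samples stops growing, which takes $\Omega(n)$ samples even for a stabiliser state. Ours looks only at the matrix of their \emph{symplectic products}, which stops growing much sooner. For $K=d^n$ we obtain a stabiliser state tester without the factor $d^2$ of~\cite{GNW21,ADIS25} (Remark~\ref{rem:tolerant}).

\subsubsection{Testing doped Clifford circuits}

A $t$-doped Clifford circuit applies Clifford gates and at most $t$ arbitrary single-qudit gates to $|0\rangle^{\otimes n}$. For $t<n/2$, its output can be told apart from a Haar-random state with $O(n)$ copies and $O(n^3)$ time~\cite{GIKL24,ADIS25}.

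\begin{result}[Theorem~\ref{thm:doped}]
In every dimension, $O(t+1)$ copies and $O((t+1)^2n)$ time suffice for this task.
\end{result}

For qubits, a statement of the same kind is the linear lower bound of Bittel and Leone~\cite{BL25} on the non-Clifford cost of designs.

\begin{table}[t]
\centering
\def\arraystretch{1.45}
\resizebox{\linewidth}{!}{
\begin{tabular}{|c|c|c|c|c|}
\hline
Problem&Work&Sample complexity&Copies at a time&Remarks\\\hline\hline
Hidden Stabiliser&\cite{HEC25}&$O(n\max\{d,1/\varepsilon\}\log d)$&$\Theta(d)$&\\
Group&\cite{ADIS25}&$O(\frac n\varepsilon\min\{\sum_ik_i,\log p_\ell\})$&$\leq8$&\\
&\cite{HS26}&at most the above&$\leq5$&mixed states\\
&\textbf{Theorem~\ref{thm:hsg}}&$O((n+\log\ell)/\varepsilon)+N_{\rm cal}$&$c(d)\leq3$, optimal&mixed states\\\hline
Stabiliser size&\cite{GIKL25}&$O(n/\varepsilon)$&$2$&$d=2$, $\varepsilon<3/8$\\
testing&\cite{ADIS25}&$O(\frac n\varepsilon\sum_ik_i)$&$\leq8$&$\varepsilon=O(d^{-2})$\\
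&\textbf{Theorem~\ref{thm:size}}&$O((\lambda+1)/\varepsilon)$&$s(d)+1$&all $\varepsilon$; optimal for prime powers\\\hline
$t$-doped Clifford&\cite{GIKL24,ADIS25}&$O(n)$&$\leq8$&$t<n/2$\\
testing&\textbf{Theorem~\ref{thm:doped}}&$O(t+1)$&$s(d)+1$&$t<n/2$\\\hline
\end{tabular}}
\caption{Complexities at constant success probability. The calibration cost $N_{\rm cal}$ is zero if $4\nmid d$, and $O(r(n+\log r))$ with $r\leq\lceil\log_2\log_2d\rceil$ otherwise. Each of our algorithms can run on $s(d)+1$ copies at a time without this cost, or on $c(d)$ copies at a time with it.}
\label{tab:results}
\end{table}

\section{Preliminaries}

We write $\psi$ for $|\psi\rangle\langle\psi|$. Complex conjugates and transposes refer to the computational basis. Averages over finite sets are uniform. The submodule generated by $\y_1,\dots,\y_m$ is $\langle\y_1,\dots,\y_m\rangle$, and $\col(\mb{M})$ is the submodule generated by the columns of $\mb{M}$.

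\subsection{Symplectic modules}

The symplectic product is $[(\mb{v},\mb{w}),(\mb{v}',\mb{w}')]\triangleq\mb{v}\cdot\mb{w}'-\mb{w}\cdot\mb{v}'\in\Z_d$, and $\ms{X}^\perp$ denotes the symplectic complement of a submodule $\ms{X}\subseteq\Z_d^{2n}$. We call $\ms{X}$ \emph{isotropic} if $\ms{X}\subseteq\ms{X}^\perp$. The following facts about finite abelian groups are standard.

\begin{fact}\label{fact:modules}
Let $\ms{X},\ms{Y}\subseteq\Z_d^{2n}$ be submodules.
\begin{enumerate}[label=\alph*.]
\item We have $|\ms{X}||\ms{X}^\perp|=d^{2n}$, $(\ms{X}^\perp)^\perp=\ms{X}$, and $(\ms{X}+\ms{Y})^\perp=\ms{X}^\perp\cap\ms{Y}^\perp$.
\item Each character of $\ms{X}$ equals $\omega^{[\cdot,\y]}$ for exactly one coset $\y+\ms{X}^\perp$, and $\E_{\x\in\ms{X}}\omega^{[\x,\y]}=\mb{1}[\y\in\ms{X}^\perp]$.
\item Every homomorphism from a submodule of $\Z_d^n$ to $\Z_d^k$ extends to $\Z_d^n$.
\item Let $\ms{A}$ be a quotient of $\ms{X}$. A list generates $\ms{A}$ if and only if it spans the vector space $\ms{A}/p\ms{A}$ for every prime $p$ dividing $|\ms{A}|$. Each of these spaces has dimension at most $2n$. Hence, if $|\ms{A}|$ has $j$ distinct prime factors, every generating list has a generating sublist of length at most $2nj$.
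\end{enumerate}
\end{fact}

Normal form computations over $\Z_d$~\cite{Sto96} reduce $m$ generators to at most $2n$ in $O(mn^2)$ time. They also give sizes, complements, intersections, and preimages of submodules in $O(n^3)$ time.

To measure how far a submodule $\ms{A}\subseteq\Z_d^{2n}$ is from being isotropic, define
\[
\rad\ms{A}\triangleq\ms{A}\cap\ms{A}^\perp\qquad\text{and}\qquad L(\ms{A})\triangleq|\ms{A}/\rad\ms{A}|^{1/2}.
\]

\begin{lemma}\label{lem:L}
Let $\ms{A}\subseteq\ms{A}'\subseteq\Z_d^{2n}$ be submodules.
\begin{enumerate}[label=\alph*.]
\item $L(\ms{A})$ is an integer, and every maximal isotropic submodule of $\ms{A}^\perp$ has size $d^n/L(\ms{A})$. In particular, $L(\ms{A})$ divides $d^n$.
\item $L(\ms{A})$ divides $L(\ms{A}')$. If they are equal, then $\rad\ms{A}\subseteq\rad\ms{A}'$ and $\ms{A}'=\ms{A}+\rad\ms{A}'$.
\item If $\ms{A}=\langle\y_1,\dots,\y_N\rangle$ and $\mb{G}=([\y_i,\y_j])_{i,j}$, then $L(\ms{A})^2=|\col(\mb{G})|$.
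\end{enumerate}
\end{lemma}
\begin{proof}
(a) A maximal isotropic $\ms{M}\subseteq\ms{A}$ satisfies $\ms{M}=\ms{A}\cap\ms{M}^\perp$ and $\ms{M}\cap\ms{A}^\perp=\rad\ms{A}$. Therefore
\[
|\ms{M}|=\frac{d^{2n}}{|\ms{A}^\perp+\ms{M}|}=\frac{|\ms{A}||\rad\ms{A}|}{|\ms{M}|},
\]
and $L(\ms{A})=|\ms{M}/\rad\ms{A}|$. The same formula for $\ms{A}^\perp$, which has the same radical, gives the size $(|\ms{A}^\perp||\rad\ms{A}|)^{1/2}=d^n/L(\ms{A})$.

(b) The module $\ms{A}/(\ms{A}\cap\rad\ms{A}')$ surjects onto $\ms{A}/\rad\ms{A}$ and injects into $\ms{A}'/\rad\ms{A}'$. This gives divisibility. In the case of equality both maps are bijections.

(c) The map $\x\mapsto([\y_i,\x])_i$ on $\ms{A}$ has image $\col(\mb{G})$ and kernel $\rad\ms{A}$.
\end{proof}

\subsection{Weyl operators and stabiliser fidelity}

Weyl operators satisfy $\W_\x\W_\y\propto\W_{\x+\y}$ and $\W_\x\W_\y=\omega^{[\x,\y]}\W_\y\W_\x$, and $\Tr\W_\x=0$ for $\x\neq\mb{0}$. For a matrix $\mb{X}$ with columns $\x_1,\dots,\x_k$ we put $\W_{\mb{X}}\triangleq\bigotimes_i\W_{\x_i}$. In particular, $\W_{\x\mb{a}}=\bigotimes_i\W_{a_i\x}$ for a row vector $\mb{a}$, and
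\begin{equation}\label{eq:commute}
\W_{\x\mb{a}}\W_{\y\mb{a}}=\omega^{(\mb{a}\cdot\mb{a})[\x,\y]}\,\W_{\y\mb{a}}\W_{\x\mb{a}}.
\end{equation}
A label $\x$ lies in $\Weyl(\rho)$ exactly when $\W_\x$ acts as a scalar on the support of $\rho$. So $\Weyl(\rho)$ is an isotropic submodule, and conjugating $\rho$ by its elements shows that
\begin{equation}\label{eq:vanish}
\Tr[\rho\W_\y]=0\qquad\forall\y\notin\Weyl(\rho)^\perp.
\end{equation}
A \emph{stabiliser state} $|\St\rangle$ is a state of stabiliser size $d^n$. The joint eigenspaces of its unsigned stabiliser group are the lines spanned by the vectors $\W_\z|\St\rangle$.

We use the next estimate repeatedly. The computation of $T^2$ is borrowed from the analysis of the qudit stabiliser test in~\cite{GNW21}.

\begin{lemma}\label{lem:moment}
Let $G$ be a finite abelian group and let $(U_x)_{x\in G}$ be unitaries with $U_xU_y\propto U_{x+y}$. Let $R$ be the subgroup of those $z$ for which $U_z$ commutes with every $U_x$. Then, for every positive semidefinite $\sigma$,
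\[
\E_{x\in G}|\Tr[\sigma U_x]|^2\leq|G/R|^{-1/2}(\Tr\sigma)^2.
\]
\end{lemma}
\begin{proof}
Write $U_xU_y=\beta(x,y)U_yU_x$. Then $\beta$ is a character in each argument and $\beta(x,x)=1$. The operator $T\triangleq\E_xU_x\otimes U_x^\dagger$ is Hermitian because $U_x^\dagger\propto U_{-x}$. Substituting $z=x+y$,
\[
T^2=\E_{x,y}\beta(x,y)\,U_xU_y\otimes(U_xU_y)^\dagger=\E_{x,z}\beta(x,z)\,U_z\otimes U_z^\dagger=\frac1{|G|}\sum_{z\in R}U_z\otimes U_z^\dagger.
\]
Hence $\|T\|^2\leq|R|/|G|$. The average in the statement equals $\Tr[(\sigma\otimes\sigma)T]$.
\end{proof}

For a submodule $\ms{X}$ let $\kappa_\rho(\ms{X})\triangleq\E_{\x\in\ms{X}}|\Tr[\rho\W_\x]|^2$. If $\ms{X}$ is isotropic, let $F_{\ms{X}}(\rho)$ be the largest value of $\Tr[\rho\Pi]$ over the joint eigenprojectors $\Pi$ of $\{\W_\x\}_{\x\in\ms{X}}$. The largest fidelity between $\rho$ and a state of stabiliser size at least $K$ is then
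\[
F_K(\rho)\triangleq\max\{F_{\ms{X}}(\rho):\ms{X}\text{ isotropic},\ |\ms{X}|\geq K\}.
\]

\begin{lemma}\label{lem:kappa}
If $\kappa_\rho(\ms{X})>\frac12$, then $\ms{X}$ is isotropic. If $\ms{X}$ is isotropic, then $F_{\ms{X}}(\rho)^2\leq\kappa_\rho(\ms{X})\leq F_{\ms{X}}(\rho)$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:moment} gives $\kappa_\rho(\ms{X})\leq1/L(\ms{X})$, and $L(\ms{X})$ is an integer. This proves the first claim. The second is essentially in~\cite{GNW21,ADIS25}. Divide each $\W_\x$, $\x\in\ms{X}$, by its eigenvalue on one fixed joint eigenvector. The result is a representation $\sum_\chi\chi(\x)\Pi_\chi$ of $\ms{X}$, where $\chi$ runs over characters. By Parseval's identity $\kappa_\rho(\ms{X})=\sum_\chi\Tr[\rho\Pi_\chi]^2$, and the numbers $\Tr[\rho\Pi_\chi]$ sum to $1$.
\end{proof}

\subsection{Sums of squares and random states}

\begin{fact}\label{fact:level}
The value $s(d)$ is the maximum of $s(p^e)$ over the prime powers $p^e\mid d$. It equals $c(d)-1$ if $4\nmid d$, it equals $3$ if $d\equiv4\ (\operatorname{mod}8)$, and it equals $4$ if $8\mid d$.
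\end{fact}
\begin{proof}
The first claim is the Chinese remainder theorem. Modulo an odd prime $p$, the residue $-1$ is a sum of two squares, and it is a square exactly when $p\equiv1\ (\operatorname{mod}4)$. Solutions lift to $p^e$ by Hensel's lemma. Finally, $s(2)=1$, $s(4)=3$, and $s(8)=4$ by inspection, and $s(d)\leq4$ by Lagrange's theorem.
\end{proof}

\begin{fact}[Consequence of L\'evy's lemma~\cite{Led01}]\label{fact:levy}
There is an absolute constant $C>0$ with the following property. Let $|\psi\rangle$ be Haar-random in the range of a rank-$r$ projector $\Pi$, and let $W$ be a unitary with $\Tr[\Pi W]=0$. Then $\Pr[|\langle\psi|W|\psi\rangle|\geq\frac12]\leq4e^{-Cr}$.
\end{fact}

\begin{fact}[Bombieri's inequality~\cite{BBEM90}]\label{fact:bombieri}
For a homogeneous complex polynomial $f=\sum_\alpha f_\alpha z^\alpha$ let $\|f\|^2\triangleq\sum_\alpha\alpha!\,|f_\alpha|^2$, which equals $\E|f(z)|^2$ for a standard complex Gaussian vector $z$. Then $\|fg\|\geq\|f\|\|g\|$ for all homogeneous $f,g$.
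\end{fact}

\section{A Three-Copy Bell Sampling Subroutine on Qudits}

\subsection{Bell distributions}

We first record the consequences of Definition~\ref{def:bell} on which the applications rest.

\begin{lemma}\label{lem:bell}
Let $\mu$ be a Bell distribution of $\rho$ and let $\ms{H}\triangleq\Weyl(\rho)$.
\begin{enumerate}[label=\alph*.]
\item $\mu$ is supported on $\ms{H}^\perp$ and is invariant under translation by $\ms{H}$.
\item $\mu(\ms{X}^\perp)\leq\kappa_\rho(\ms{X})$ for every submodule $\ms{X}$.
\item If $\rho$ has gap $\varepsilon$, every proper submodule of $\ms{H}^\perp$ has mass at most $\frac12+\frac12(1-\varepsilon)^2\leq1-\frac\varepsilon2$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Fact~\ref{fact:modules}b, $\mu(\ms{X}^\perp)=\E_{\x\in\ms{X}}\widehat\mu(\x)$. This gives (b) and $\mu(\ms{H}^\perp)=1$. Translation by $\mb{h}\in\ms{H}$ multiplies $\widehat\mu(\x)$ by $\omega^{[\x,\mb{h}]}$, which changes nothing because $\widehat\mu$ vanishes outside $\ms{H}^\perp$ by~\eqref{eq:vanish}. For (c), write the submodule as $\ms{X}^\perp$ with $\ms{X}\supsetneq\ms{H}$. At least half of $\ms{X}$ lies outside $\ms{H}$, so (b) gives the bound.
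\end{proof}

The basic measurement is the following. For $\ms{G}=\Z_d^{2n}$ it is the Fourier difference sampling of~\cite{HS26}.

\begin{lemma}[The $(\ms{G},\mb{a})$-sampler]\label{lem:sampler}
Let $\ms{G}\subseteq\Z_d^{2n}$ be a submodule, and let $\mb{a}=(1,a_2,\dots,a_c)$ with $c\leq5$ satisfy $(\mb{a}\cdot\mb{a})[\x,\x']=0$ for all $\x,\x'\in\ms{G}$. Two measurements on $\rho^{\otimes c}$ produce a sample from the distribution $\mu$ with
\begin{equation}\label{eq:sampler}
\widehat\mu(\x)=\mb{1}[\x\in\ms{G}]\prod_{i=1}^c|\Tr[\rho\W_{a_i\x}]|^2.
\end{equation}
If $\Weyl(\rho)\subseteq\ms{G}$, then $\mu$ is a Bell distribution of $\rho$. A sample takes $O(n^2)$ time after $O(n^3)$ preprocessing, and $O(n)$ time without preprocessing if $\ms{G}=\Z_d^{2n}$.
\end{lemma}
\begin{proof}
By~\eqref{eq:commute}, the operators $\W_{\x\mb{a}}$ with $\x\in\ms{G}$ commute. Measuring them jointly gives eigenvalues $\theta(\x)$ with $\E\theta(\x)=\prod_i\Tr[\rho\W_{a_i\x}]$. Let $\theta'$ be the outcome of a second, independent measurement. The phase $\theta(\x)\theta(\x')/\theta(\x+\x')$ is fixed by the multiplication rule of the operators, so $\theta/\theta'$ is a character of $\ms{G}$. Output a uniformly random $\y$ from the coset of $\ms{G}^\perp$ that represents this character.

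For $\x\in\ms{G}$ we get $\widehat\mu(\x)=\E\theta(\x)\overline{\theta'(\x)}=|\E\theta(\x)|^2$. For $\x\notin\ms{G}$ the average of $\omega^{[\x,\y]}$ over each coset is zero. This proves~\eqref{eq:sampler}. The Bell property follows because $a_1=1$ and $\Weyl(\rho)$ is a submodule.

It suffices to measure at most $2n$ generators of $\ms{G}$. Each operator, rescaled so that its $d$-th power is $\mb{I}$, is measured exactly by phase estimation with one ancillary qudit and $O(n)$ gates. Finding $\y$ amounts to solving a linear system with a fixed matrix. If $\ms{G}=\Z_d^{2n}$, the standard generators act on one site each, and the outcomes give the coordinates of $\y$ directly.
\end{proof}

Taking $\ms{G}=\Z_d^{2n}$ and $1+a_2^2+\cdots+a_c^2\equiv0\ (\operatorname{mod}d)$ with $c=s(d)+1$ gives the \emph{uncalibrated sampler}.

\subsection{Calibration}

Algorithm~\ref{alg:main} shrinks $\ms{G}$ until a shorter vector $\mb{a}$ can be used. Its loop is empty when $4\nmid d$.

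\begin{algorithm}[ht]
\caption{Calibrated Bell sampling}\label{alg:main}
\DontPrintSemicolon
\KwIn{Copies of $\rho$ and $\delta\in(0,1)$. Write $d=2^\nu d'$ with $d'$ odd. If $\nu\geq2$, put $r\triangleq\lceil\log_2\nu\rceil$ and $m\triangleq\lceil10n+4\ln(r/\delta)\rceil$.}
\KwOut{Independent samples from a Bell distribution of $\rho$.}
$\ms{G}\gets\Z_d^{2n}$ and $e\gets\nu$\;
\While{$e\geq2$}{
$e\gets\lceil e/2\rceil$ and $b\gets2^ed'$\;
Draw $\y_1,\dots,\y_m$ from the single-copy $(b\ms{G},(1))$-sampler\;
$\ms{K}\gets b\ms{G}\cap\langle\y_1,\dots,\y_m\rangle^\perp$\;
$\ms{G}\gets\{\x\in\ms{G}:b\x\in\ms{K}\}\cap\ms{K}^\perp$\;
}
Pick $\mb{a}=(1,a_2,\dots,a_{c(d)})$ with $\mb{a}\cdot\mb{a}\equiv0\ (\operatorname{mod}2^ed')$\;
\Return as many outputs of the $(\ms{G},\mb{a})$-sampler as requested\;
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $d\geq2$ and let $\rho$ be any $n$-qudit state. With probability at least $1-\delta$ over its loop, Algorithm~\ref{alg:main} returns independent samples from a Bell distribution of $\rho$. Each sample costs two measurements on $c(d)$ copies and $O(n^2)$ time. If $4\mid d$, the loop makes $2rm$ single-copy measurements and takes $O(rmn^2)$ time.
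\end{theorem}
\begin{proof}
After $i$ rounds $e=\lceil\nu/2^i\rceil$, so there are $r$ rounds when $\nu\geq2$. We maintain two invariants, both true at the start:
\[
\text{(I)}\quad2^ed'[\x,\x']=0\ \text{ for all }\x,\x'\in\ms{G},\qquad\qquad\text{(II)}\quad\ms{H}\triangleq\Weyl(\rho)\subseteq\ms{G}.
\]
At the end $e\leq1$. Then $2^ed'$ is not divisible by $4$ and has the same prime factors as $d$, so $\mb{a}$ exists by Fact~\ref{fact:level}. Given (I) and (II), the theorem follows from Lemma~\ref{lem:sampler}.

\emph{Invariant (I) always holds.} Consider a round that starts with $\ms{G}$ and $e$. The number $b^2=2^{2\lceil e/2\rceil}d'^2$ is a multiple of $2^ed'$. Hence $b\ms{G}$ is isotropic and the single-copy sampler is well defined. If $\x,\x'$ lie in the updated submodule, then $b\x\in\ms{K}$ and $\x'\in\ms{K}^\perp$. So $b[\x,\x']=0$, which is (I) for the updated $e$.

\emph{Each round preserves (II) except with probability $\delta/r$.} We must show that $b\ms{H}\subseteq\ms{K}$ and $\ms{H}\subseteq\ms{K}^\perp$. The distribution $\mu$ of the $\y_i$ satisfies
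\[
\widehat\mu(\x)=\mb{1}[\x\in b\ms{G}]\,|\Tr[\rho\W_\x]|^2.
\]
This equals $1$ on $b\ms{H}\subseteq b\ms{G}\cap\ms{H}$. Every sample is therefore orthogonal to $b\ms{H}$, and $b\ms{H}\subseteq\ms{K}$.

By~\eqref{eq:vanish}, $\widehat\mu$ vanishes outside $\ms{H}^\perp$, so $\mu$ is invariant under translation by $\ms{H}$. A submodule that misses some $\mb{h}\in\ms{H}$ is disjoint from its translate by $\mb{h}$. Consequently,
\begin{equation}\label{eq:half}
\ms{H}\not\subseteq\ms{A}\quad\Longrightarrow\quad\mu(\ms{A})\leq\tfrac12\qquad\text{for every submodule }\ms{A}.
\end{equation}
We finish with a sample compression argument~\cite{LW86}. We have $\ms{K}^\perp=(b\ms{G})^\perp+\langle\y_1,\dots,\y_m\rangle$. The index of $(b\ms{G})^\perp$ in $\Z_d^{2n}$ is $|b\ms{G}|$, which is a power of $2$ because $d'\mid b$. Applying Fact~\ref{fact:modules}d to $\ms{K}^\perp/(b\ms{G})^\perp$ gives a set $I$ of $2n$ indices with
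\[
\ms{K}^\perp=\ms{A}_I\triangleq(b\ms{G})^\perp+\langle\y_i:i\in I\rangle.
\]
For fixed $I$, the probability that $\ms{H}\not\subseteq\ms{A}_I$ while all other samples lie in $\ms{A}_I$ is at most $2^{2n-m}$, by~\eqref{eq:half}. The binomial theorem gives $\binom m{2n}2^{-2n}\leq(3/2)^m$, so
\[
\Pr[\ms{H}\not\subseteq\ms{K}^\perp]\leq\binom m{2n}2^{2n-m}\leq16^n(3/4)^m\leq\delta/r.\qedhere
\]
\end{proof}

Note that $\ms{K}$ may contain approximate symmetries of $\rho$ that are not exact. They do no harm, which is why no gap is needed.

\subsection{Optimality}

A \emph{$c$-copy algorithm} repeatedly applies a POVM with finitely many outcomes to $c$ fresh copies, and keeps only the classical outcomes. It is \emph{non-adaptive} if its POVMs, which may be random, do not depend on earlier outcomes. Its running time is unrestricted.

Our hard instances are random pure states. The next lemma lets us redraw the state before every measurement. Similar inequalities are used for purity testing in~\cite{CCHL21,CGY24}.

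\begin{lemma}\label{lem:fresh}
Let a $c$-copy algorithm make $T$ measurements on copies of a Haar-random state from an $r$-dimensional subspace. If the state is redrawn independently before each measurement, the distribution of the transcript changes by at most $(cT)^2/r$ in total variation distance.
\end{lemma}
\begin{proof}
We may fix the internal randomness and refine all POVMs to rank one. Consider a transcript with POVM elements $|\phi_i\rangle\langle\phi_i|$, and put $f_i(z)\triangleq\langle\phi_i|z^{\otimes c}\rangle$ for $z$ in the subspace. A standard complex Gaussian $z$ is a Haar-random unit vector times an independent length, and $\E\|z\|^{2j}=r^{(j)}\triangleq r(r+1)\cdots(r+j-1)$. So the transcript has probability $\|f_1\cdots f_T\|^2/r^{(cT)}$ without redrawing, and $\prod_i(\|f_i\|^2/r^{(c)})$ with redrawing. By Fact~\ref{fact:bombieri}, the first is at least $r^{cT}/r^{(cT)}\geq1-(cT)^2/r$ times the second. This holds for every transcript, which gives the claim.
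\end{proof}

\begin{theorem}\label{thm:lower}
Fix $d\geq2$. Consider a $c$-copy algorithm that solves the Hidden Stabiliser Group Problem with probability at least $\frac23$ for all pure $n$-qudit states of gap $\frac12$. Suppose that (a) $c<c(d)$, or (b) $c\leq s(d)$ and the algorithm is non-adaptive. Then it uses $\Omega(2^{n/2})$ copies, where the constant depends only on $d$.
\end{theorem}
\begin{proof}
\emph{Reduction to a prime power.} By Fact~\ref{fact:level}, some prime power $p^e\mid d$ has $s(p^e)\geq c$, and in case (a) we can take $e=1$. Embed qudits of dimension $p^e$ into dimension $d$ by the isometry $\iota:|\mb{q}\rangle\mapsto|(d/p^e)\mb{q}\rangle$. Then $\iota^\dagger\W_{(\mb{v},\mb{w})}\iota$ is zero unless $\mb{w}=(d/p^e)\mb{w}'$. In that case it is the Weyl operator of dimension $p^e$ with label $(\mb{v},\mb{w}')$. So $\iota$ preserves the gap and multiplies the stabiliser size by $(d/p^e)^n$. We only use that the algorithm finds the stabiliser size, so we may assume $d=p^e$. Since $-1$ is not a sum of $c-1$ squares,
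\begin{equation}\label{eq:aniso}
\mb{a}\cdot\mb{a}\neq0\qquad\text{for every }\mb{a}\in\Z_d^c\setminus p\Z_d^c.
\end{equation}

\emph{Hard instances.} Draw $\x$ uniformly from $\Z_d^{2n}\setminus p\Z_d^{2n}$, and let $V$ be a scalar multiple of $\W_\x$ with $V^d=\mb{I}$. Put
\[
\rho_0\triangleq d^{-n}\sum_{a\in p\Z_d}V^a\qquad\text{and}\qquad\rho_1\triangleq d^{-n}\sum_{a\in\Z_d}V^a.
\]
These are normalised projectors of ranks $r_0=pd^{n-1}$ and $r_1=d^{n-1}$. Let $|\psi_j\rangle$ be Haar-random in the range of $\rho_j$. Apply Fact~\ref{fact:levy} to all Weyl operators whose expectation in $\rho_j$ is zero. With probability $1-o(1)$, the state $|\psi_j\rangle$ has gap $\frac12$, and its unsigned stabiliser group is $\langle p\x\rangle$ if $j=0$ and $\langle\x\rangle$ if $j=1$. These groups have different sizes. Hence the transcripts for $j=0$ and $j=1$ are at total variation distance at least $\frac13-o(1)$.

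\emph{One measurement.} Let $P$ project onto the symmetric subspace of $c$ copies. For fixed $\x$,
\[
\sigma_j\triangleq\E\psi_j^{\otimes c}=(1+O(d^{-n}))\,c!\,P\rho_j^{\otimes c}P,
\]
where the prefactor is the scalar $r_j^c/r_j^{(c)}$. Also, $\rho_1^{\otimes c}-\rho_0^{\otimes c}$ is $d^{-cn}$ times a sum, over $\mb{a}\in\Z_d^c\setminus p\Z_d^c$, of the operators $\W_{\x\mb{a}}$ multiplied by phases.

Fix such an $\mb{a}$. By~\eqref{eq:commute} and~\eqref{eq:aniso}, the subgroup $R$ of Lemma~\ref{lem:moment} for the family $\x\mapsto\W_{\x\mb{a}}$ is $\{\x:(\mb{a}\cdot\mb{a})\x=\mb{0}\}$, of index at least $p^{2n}$. Our $\x$ is uniform on at least half of $\Z_d^{2n}$. So $\E_\x|\Tr[\sigma\W_{\x\mb{a}}]|\leq\sqrt{2p^{-n}}\Tr\sigma$ for all positive semidefinite $\sigma$. For any POVM $\{E_i\}$ that does not depend on $\x$, it follows that
\begin{equation}\label{eq:onestep}
\E_\x\sum_i|\Tr[E_i(\sigma_1-\sigma_0)]|\leq O(d^{-n})+c!\,d^{c-cn}\sqrt{2p^{-n}}\sum_i\Tr[PE_iP]=O(p^{-n/2}).
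\end{equation}

\emph{Many measurements.} Let the algorithm make $T$ measurements. By Lemma~\ref{lem:fresh}, at a total cost of $2(cT)^2/d^{n-1}$ we may give it the state $\sigma_j$ each time. For fixed $\x$, interpolate between the two experiments by giving $\sigma_0$ in the first $i$ measurements and $\sigma_1$ afterwards. Consecutive hybrids differ in a single measurement, whose POVM is chosen from outcomes on $\sigma_0$ alone.

This POVM is independent of $\x$. In case (a) the reason is that $e=1$, so that $\rho_0=\mb{I}/d^n$. In case (b) the reason is non-adaptivity. Summing~\eqref{eq:onestep} over the hybrids gives
\[
\tfrac13-o(1)\leq2(cT)^2/d^{n-1}+O(Tp^{-n/2}),
\]
and therefore $T=\Omega(p^{n/2})$.
\end{proof}

\section{Optimal Conjugation of Stabiliser States}

In this section $d,k,m$ are fixed, and implied constants may depend on them. For a channel $\Lambda$ from $kn$ to $mn$ qudits and a stabiliser state $|\St\rangle$, define the fidelity of conjugation up to a Pauli operator as
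\[
\mathcal{F}(\Lambda,\St)\triangleq\max_{\mb{Z}\in\Z_d^{2n\times m}}\langle\St^\ast|^{\otimes m}\,\W_{\mb{Z}}^\dagger\,\Lambda\big(|\St\rangle\langle\St|^{\otimes k}\big)\,\W_{\mb{Z}}\,|\St^\ast\rangle^{\otimes m}.
\]

\begin{theorem}\label{thm:conj}
If $\mb{A}\mb{A}^\top=-\mb{I}$ for some $\mb{A}\in\Z_d^{m\times k}$, then some channel has $\mathcal{F}(\Lambda,\St)=1$ for all $|\St\rangle$. It applies the same $k$-qudit permutation at each of the $n$ sites and discards $k-m$ registers. If there is no such $\mb{A}$, then every channel has $\mathcal{F}(\Lambda,\St)=O(2^{-n/2})$ for some $|\St\rangle$.
\end{theorem}

For $m=1$ the condition reads $k\geq s(d)$. For $k=m\leq2$ it holds exactly when $s(d)\leq k$, using $\big(\begin{smallmatrix}a&b\\b&-a\end{smallmatrix}\big)$ for $k=2$. For $k=m=3$ it forces $\det(\mb{A})^2=-1$, and so $s(d)=1$. For $k=m=4$ it always holds~\cite{ADIS25}. This justifies the claims made after Result~\ref{res:conj}.

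\subsection{The construction}

\begin{proof}[Proof of the first claim of Theorem~\ref{thm:conj}]
Let $\ms{N}$ be the module of row vectors $\mb{u}\in\Z_d^k$ with $\mb{u}\mb{A}^\top=\mb{0}$. Every $\mb{Q}\in\Z_d^{n\times k}$ is uniquely of the form $\mb{Y}\mb{A}+\mb{Q}'$ with the rows of $\mb{Q}'$ in $\ms{N}$, namely with $\mb{Y}=-\mb{Q}\mb{A}^\top$. Apply $|\mb{Q}\rangle\mapsto|\mb{Y}\rangle|\mb{Q}'\rangle$, which acts row by row, and discard $\mb{Q}'$. Here $|\ms{N}|=d^{k-m}$.

For $\mb{X}=(\mb{V},\mb{U})\in\Z_d^{2n\times m}$ we have
\[
\W_{\mb{X}\mb{A}}|\mb{Q}\rangle=\omega^{\Tr[\mb{Q}^\top\mb{V}\mb{A}]}|\mb{Q}+\mb{U}\mb{A}\rangle=\omega^{-\Tr[\mb{Y}^\top\mb{V}]}|(\mb{Y}+\mb{U})\mb{A}+\mb{Q}'\rangle.
\]
So the permutation carries $\W_{\mb{X}\mb{A}}$ to $\W_{\mb{X}}^\ast\otimes\mb{I}$. If the columns of $\mb{X}$ lie in $\Weyl(\St)$, so do those of $\mb{X}\mb{A}$. The output is therefore supported on a joint eigenspace of all such $\W_{\mb{X}}^\ast$. This eigenspace is spanned by some $\W_{\mb{Z}}|\St^\ast\rangle^{\otimes m}$.
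\end{proof}

\subsection{The converse}

Call $\mb{Y}\in\Z_d^{h\times k}$ \emph{injective} if $\mb{Y}\mb{u}\neq\mb{0}$ for all $\mb{u}\neq\mb{0}$. Let $\Gamma\triangleq\{\mb{Y}\mb{Y}^\top:\mb{Y}\in\Z_d^{h\times k}\}$, and let $\mathrm{O}_k$ be the group of matrices $\mb{R}\in\Z_d^{k\times k}$ with $\mb{R}\mb{R}^\top=\mb{I}$.

\begin{lemma}\label{lem:gram}
Let $\mb{Y}\in\Z_d^{h\times k}$.
\begin{enumerate}[label=\alph*.]
\item A uniformly random $\mb{Y}$ is injective except with probability $d^k2^{-h}$.
\item For every $\Delta\neq\mb{0}$ and uniformly random $\mb{Y}$, we have $\Pr[\mb{Y}\mb{Y}^\top-\Delta\in\Gamma]\leq d^{3k}2^{-h}$.
\item If $\mb{Y}$ is injective and $\mb{Y}'\mb{Y}'^\top=\mb{Y}\mb{Y}^\top$ with $\mb{Y}'\in\Z_d^{h\times k}$, then $\mb{Y}'=\mb{Y}\mb{R}$ for a unique $\mb{R}\in\mathrm{O}_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\mb{u}\neq\mb{0}$, the vector $\mb{Y}\mb{u}$ is uniform on a submodule of size at least $2^h$. A union bound gives (a).

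In (b) we may assume that $\Delta$ is a difference of two elements of $\Gamma$. Then it is symmetric and $|\col(\Delta)|\leq d^{2k}$. Except with probability $d^{3k}2^{-h}$, no $\mb{u}\neq\mb{0}$ has $\mb{Y}\mb{u}\in\col(\Delta)$. In that event Fact~\ref{fact:modules}c gives a matrix $\Theta$ with $\Theta\mb{Y}=\mb{I}$ and $\Theta\Delta=\mb{0}$. Then $(\mb{Y}\mb{Y}^\top-\Delta)\Theta^\top=\mb{Y}$. So $\col(\mb{Y}\mb{Y}^\top-\Delta)$ contains $\col(\mb{Y})$, and hence also $\col(\Delta)$. Its size is thus greater than $d^k$, which is impossible for an element of $\Gamma$.

In (c), take $\Theta$ with $\Theta\mb{Y}=\mb{I}$. Then $\mb{Y}=\mb{Y}'\mb{Y}'^\top\Theta^\top$, so $\col(\mb{Y})\subseteq\col(\mb{Y}')$. Equality holds because $|\col(\mb{Y})|=d^k$. Hence $\mb{Y}'=\mb{Y}\mb{R}$, where necessarily $\mb{R}=\Theta\mb{Y}'$ and $\mb{R}\mb{R}^\top=\Theta\mb{Y}\mb{Y}^\top\Theta^\top=\mb{I}$.
\end{proof}

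We test the channel on a random stabiliser state. After fixing $m$ of its stabilisers, we show that the relevant expectation value barely depends on the others. Averaging over the others leaves a bounded number of terms, one for each matrix $\mb{A}$, and Lemma~\ref{lem:moment} controls each term.

\begin{proof}[Proof of the second claim of Theorem~\ref{thm:conj}]
Assume $n>m$. For a uniformly random $\mb{C}\in\Z_d^{n\times n}$ let $|\St_{\mb{C}}\rangle\triangleq d^{-n/2}\sum_{\mb{q}}\omega^{\mb{q}^\top\mb{C}\mb{q}}|\mb{q}\rangle$. This is a stabiliser state with unsigned stabiliser group $\{(\mb{B}\mb{u},\mb{u}):\mb{u}\in\Z_d^n\}$, where $\mb{B}\triangleq\mb{C}+\mb{C}^\top$. Moreover,
\[
|\St_{\mb{C}}\rangle^{\otimes k}=d^{-nk/2}\sum_{\mb{Q}\in\Z_d^{n\times k}}\phi(\mb{Q})|\mb{Q}\rangle,\qquad\phi(\mb{Q})\triangleq\omega^{\Tr[\mb{C}\mb{Q}\mb{Q}^\top]}.
\]
Let $\mb{U}\in\Z_d^{n\times m}$ be uniform and put $\mb{X}\triangleq(\mb{B}\mb{U},\mb{U})$. The operator $M\triangleq\Lambda^\dagger(\W_{\mb{X}}^\ast)$ has norm at most $1$. Lemma~\ref{lem:kappa}, applied to the unsigned stabiliser group of $|\St_{\mb{C}}^\ast\rangle^{\otimes m}$, gives
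\[
\mathcal{F}(\Lambda,\St_{\mb{C}})^2\leq\E_{\mb{U}}|g(\mb{C},\mb{U})|^2,\qquad g(\mb{C},\mb{U})\triangleq\langle\St_{\mb{C}}|^{\otimes k}M|\St_{\mb{C}}\rangle^{\otimes k}.
\]
It suffices to prove $\E_{\mb{C},\mb{U}}|g|^2=O(2^{-n})$. Non-injective $\mb{U}$ contribute $O(2^{-n})$ by Lemma~\ref{lem:gram}a.

Fix $\mb{C}$ and an injective $\mb{U}$, and let $h\triangleq n-m$. By Fact~\ref{fact:modules}c, $\col(\mb{U})\cong\Z_d^m$ is a direct summand of $\Z_d^n$. Its complement is isomorphic to $\Z_d^h$ by the classification of finite abelian groups. So $\mb{U}$ consists of the first $m$ columns of an invertible matrix $\mb{T}$, which we choose as a function of $\mb{U}$ alone. Let $\mb{N}$ consist of the last $h$ rows of $\mb{T}^{-1}$. It is surjective with kernel $\col(\mb{U})$.

\emph{Step 1: concentration.} Replace $\mb{C}$ by $\mb{C}+\mb{N}^\top\mb{C}'\mb{N}$ for a uniform $\mb{C}'\in\Z_d^{h\times h}$. This preserves the uniform distribution of $\mb{C}$, and it changes neither $\mb{X}$ nor $M$. For $\gamma\in\Z_d^{h\times h}$, let $P_\gamma$ project onto the span of the $|\mb{Q}\rangle$ with $(\mb{N}\mb{Q})(\mb{N}\mb{Q})^\top=\gamma$, and put $|\xi_\gamma\rangle\triangleq P_\gamma|\St_{\mb{C}}\rangle^{\otimes k}$. The replacement multiplies $|\xi_\gamma\rangle$ by $\omega^{\Tr[\mb{C}'\gamma]}$. By Parseval's identity,
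\[
\E_{\mb{C}'}|g(\mb{C}+\mb{N}^\top\mb{C}'\mb{N},\mb{U})|^2=\sum_\Delta|g_\Delta|^2,\qquad g_\Delta\triangleq\sum_{\gamma\in\Gamma}\langle\xi_{\gamma+\Delta}|M|\xi_\gamma\rangle.
\]
Note that $\|\xi_\gamma\|^2=\Pr_{\mb{Y}}[\mb{Y}\mb{Y}^\top=\gamma]$. For $\Delta\neq\mb{0}$, Cauchy--Schwarz and Lemma~\ref{lem:gram}b give
\[
|g_\Delta|^2\leq\sum_{\gamma\in\Gamma}\|\xi_{\gamma+\Delta}\|^2\sum_{\gamma\in\Gamma}\|P_{\gamma+\Delta}M\xi_\gamma\|^2\leq d^{3k}2^{-h}\sum_{\gamma\in\Gamma}\|P_{\gamma+\Delta}M\xi_\gamma\|^2.
\]
Summing over $\Delta$ and using $\sum_\gamma\|M\xi_\gamma\|^2\leq1$, we get $\sum_{\Delta\neq\mb{0}}|g_\Delta|^2=O(2^{-n})$. It remains to bound $g_{\mb{0}}=\Tr[M\sigma]$, where $\sigma\triangleq\sum_\gamma|\xi_\gamma\rangle\langle\xi_\gamma|$.

\emph{Step 2: the averaged state.} Define the isometry $J|\mb{Y}\rangle\triangleq d^{-mk/2}\sum_{\mb{Q}:\mb{N}\mb{Q}=\mb{Y}}\phi(\mb{Q})|\mb{Q}\rangle$. Then
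\[
\sigma=d^{-hk}JDJ^\dagger,\qquad D\triangleq\sum_{\mb{Y}\mb{Y}^\top=\mb{Y}'\mb{Y}'^\top}|\mb{Y}'\rangle\langle\mb{Y}|.
\]
For $\mb{R}\in\mathrm{O}_k$ let $\mathcal{B}_{\mb{R}}$ multiply basis labels by $\mb{R}$ on the right, on either space. Let $P\triangleq\E_{\mb{R}}\mathcal{B}_{\mb{R}}$. This is an orthogonal projector that does not depend on $\mb{C}$ or $\mb{U}$, and $JP=PJ$ because $\phi(\mb{Q}\mb{R})=\phi(\mb{Q})$.

Both $D$ and $|\mathrm{O}_k|P$ are positive semidefinite. By Lemma~\ref{lem:gram}c, they are block diagonal with respect to injective and non-injective labels, and their injective blocks agree. Their other blocks have trace $O(2^{-n}d^{hk})$ by Lemma~\ref{lem:gram}a. Hence $\sigma$ is within $O(2^{-n})$ of $|\mathrm{O}_k|d^{-hk}PJJ^\dagger P$ in trace norm. Next, $\phi(\mb{Q}+\mb{U}\mb{A})=\phi(\mb{Q})\phi(\mb{U}\mb{A})\omega^{\Tr[\mb{Q}^\top\mb{B}\mb{U}\mb{A}]}$, so
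\[
JJ^\dagger=d^{-mk}\sum_{\mb{A}\in\Z_d^{m\times k}}\sum_{\mb{Q}}\frac{\phi(\mb{Q}+\mb{U}\mb{A})}{\phi(\mb{Q})}|\mb{Q}+\mb{U}\mb{A}\rangle\langle\mb{Q}|=d^{-mk}\sum_{\mb{A}\in\Z_d^{m\times k}}\phi(\mb{U}\mb{A})\,\W_{\mb{X}\mb{A}}.
\]
Therefore
\begin{equation}\label{eq:g0}
|g_{\mb{0}}|\leq O(2^{-n})+|\mathrm{O}_k|\sum_{\mb{A}}|f_{\mb{A}}(\mb{X})|,\qquad f_{\mb{A}}(\mb{X})\triangleq d^{-nk}\Tr[\W_{\mb{X}}^\ast\,\Lambda(P\W_{\mb{X}\mb{A}}P)].
\end{equation}

\emph{Step 3: each term is small.} The Choi operator $\Omega\triangleq d^{-nk}\sum_{\mb{Q},\mb{Q}'}|\mb{Q}\rangle\langle\mb{Q}'|\otimes\Lambda(P|\mb{Q}\rangle\langle\mb{Q}'|P)$ is positive semidefinite with trace at most $1$. For every $\mb{X}\in\Z_d^{2n\times m}$,
\[
f_{\mb{A}}(\mb{X})=\Tr[\Omega\,(\W_{\mb{X}\mb{A}}^\top\otimes\W_{\mb{X}}^\ast)].
\]
Transposition and conjugation both invert commutation phases. So the unitaries $\W_{\mb{X}\mb{A}}^\top\otimes\W_{\mb{X}}^\ast$ with labels $\mb{X}$ and $\mb{X}'$ commute up to the phase
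\[
\omega^{-\sum_{i,j}(\mb{I}+\mb{A}\mb{A}^\top)_{ij}[\x_i,\x_j']}.
\]
The subgroup $R$ of Lemma~\ref{lem:moment} is thus $\{\mb{X}:\mb{X}(\mb{I}+\mb{A}\mb{A}^\top)=\mb{0}\}$. By hypothesis $\mb{I}+\mb{A}\mb{A}^\top\neq\mb{0}$, so each of the $2n$ rows is constrained and $R$ has index at least $4^n$. Hence $\E|f_{\mb{A}}(\mb{X})|^2\leq2^{-n}$ for \emph{uniform} $\mb{X}$.

Our $\mb{X}=(\mb{B}\mb{U},\mb{U})$ is not uniform, but its density is bounded. Given an injective $\mb{U}$, the matrix $\mb{T}^\top\mb{C}\mb{T}$ is uniform. So the last $h$ rows of $\mb{T}^\top\mb{B}\mb{U}$ are uniform. Each value of $\mb{X}$ with injective $\mb{U}$ thus has probability at most $d^{-nm-hm}$, which is $d^{m^2}$ times its uniform probability. With~\eqref{eq:g0}, injective $\mb{U}$ contribute $O(2^{-n})$ to $\E|g_{\mb{0}}|^2$. Step 1 now gives $\E|g|^2=O(2^{-n})$.
\end{proof}

\section{Hidden Stabiliser Group Problem}

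As in~\cite{HEC25,ADIS25}, the algorithm draws Bell samples and outputs the symplectic complement of their span. We analyse it one prime at a time.

\begin{theorem}\label{thm:hsg}
Let $\rho$ have gap $\varepsilon$ and let $m\triangleq\lceil\frac4\varepsilon(2n+\ln\frac\ell\delta)\rceil$. With probability at least $1-\delta$, a list of $m$ independent samples from a Bell distribution of $\rho$ generates $\Weyl(\rho)^\perp$. Hence, after a successful calibration, $\Weyl(\rho)$ is found with $2m$ measurements on $c(d)$ copies in $O(mn^2)$ time.
\end{theorem}
\begin{proof}
Let $\ms{A}\triangleq\Weyl(\rho)^\perp$ and fix a prime $p\mid d$. Call step $i$ a success if the earlier samples already span $\ms{A}/p\ms{A}$, or if the $i$-th sample enlarges their span there. By Lemma~\ref{lem:bell}c, each step is a success with conditional probability at least $\varepsilon/2$. The number $Z$ of successes therefore satisfies $\E2^{-Z}\leq(1-\varepsilon/4)^m$.

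If the samples do not span $\ms{A}/p\ms{A}$, then $Z<2n$. By Markov's inequality this has probability at most $4^ne^{-\varepsilon m/4}\leq\delta/\ell$. A union bound over the $\ell$ primes and Fact~\ref{fact:modules}d finish the proof.
\end{proof}

\begin{corollary}\label{cor:lower}
Fix $d$. Suppose a $c$-copy algorithm as in case (a) or (b) of Theorem~\ref{thm:lower} returns, with probability at least $0.9$, a list of $17n$ independent samples from a Bell distribution of any given pure state. Then it uses $\Omega(2^{n/2})$ copies.
\end{corollary}
\begin{proof}
For $\varepsilon=\frac12$, $\delta=0.1$, and large $n$, Theorem~\ref{thm:hsg} needs at most $17n$ samples. Now apply Theorem~\ref{thm:lower}.
\end{proof}

\section{Optimal Property Testing of Stabiliser Size}

Fix $1<K\leq d^n$ and recall that $\lambda=\min\{\lfloor\log_{p_1}(d^n/K)\rfloor,n\ell\}$. For prime $d$ and $K=d^t$ with integer $t$, this is $n-t$.

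\begin{algorithm}[ht]
\caption{Testing stabiliser size through symplectic products}\label{alg:size}
\DontPrintSemicolon
\SetKwInput{KwPromise}{Promise}
\KwIn{Copies of $\rho$. Put $N\triangleq2\lceil12(\lambda+1)/\varepsilon\rceil$.}
\KwPromise{$|\Weyl(\rho)|\geq K$ or $F_K(\rho)\leq1-\varepsilon$.}
\KwOut{$1$ in the first case and $0$ in the second.}
Draw $\y_1,\dots,\y_N$ independently from a Bell distribution of $\rho$\;
Compute $L\gets L(\langle\y_1,\dots,\y_N\rangle)$ using Lemma~\ref{lem:L}c\;
\Return $1$ if $L\leq d^n/K$ and $0$ otherwise\;
\end{algorithm}

\subsection{Analysis of the tester}

The key lemma says that if two more samples rarely increase $L$, then $\rho$ has a large group of approximate symmetries. This holds even when the samples span only a small part of the support of $\mu$.

\begin{lemma}\label{lem:growth}
Let $\mu$ be a Bell distribution of $\rho$, let $\ms{A}\subseteq\Z_d^{2n}$ be a submodule, and let
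\[
\eta\triangleq\Pr_{\y,\z\sim\mu}[L(\ms{A}+\langle\y,\z\rangle)>L(\ms{A})].
\]
Then there is an isotropic submodule $\ms{M}$ with $|\ms{M}|=d^n/L(\ms{A})$ and $F_{\ms{M}}(\rho)\geq1-4\eta$.
\end{lemma}
\begin{proof}
Call $\y$ \emph{good} if $\Pr_\z[L(\ms{A}+\langle\y,\z\rangle)>L(\ms{A})]<\frac14$. By Markov's inequality, the good elements have mass at least $1-4\eta$. For good $\y$ put $\ms{R}_\y\triangleq\rad(\ms{A}+\langle\y\rangle)$, which is contained in $\ms{A}^\perp$.

With probability greater than $\frac34$ over $\z$, the three modules $\ms{A}\subseteq\ms{A}+\langle\y\rangle\subseteq\ms{A}+\langle\y,\z\rangle$ have the same value of $L$. Lemma~\ref{lem:L}b for the first inclusion gives $\y\in\ms{A}+\ms{R}_\y$. For the second inclusion it gives $\ms{R}_\y\subseteq\rad(\ms{A}+\langle\y,\z\rangle)$, so $\z\in\ms{R}_\y^\perp$. Thus
\[
\y\in\ms{A}+\ms{R}_\y\qquad\text{and}\qquad\mu(\ms{R}_\y^\perp)>\tfrac34\qquad\text{for every good }\y.
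\]
For good $\y,\y'$, Lemma~\ref{lem:bell}b now gives $\kappa_\rho(\ms{R}_\y+\ms{R}_{\y'})\geq\mu(\ms{R}_\y^\perp\cap\ms{R}_{\y'}^\perp)>\frac12$. By Lemma~\ref{lem:kappa}, $\ms{R}_\y+\ms{R}_{\y'}$ is isotropic. So the sum of $\ms{R}_\y$ over all good $\y$ is an isotropic submodule of $\ms{A}^\perp$. Extend it to a maximal isotropic submodule $\ms{M}$ of $\ms{A}^\perp$.

By Lemma~\ref{lem:L}a, $|\ms{M}|=d^n/L(\ms{A})$. Moreover, $\ms{M}^\perp\supseteq\ms{A}+\ms{M}$ contains every good $\y$. Lemmas~\ref{lem:kappa} and~\ref{lem:bell}b yield $F_{\ms{M}}(\rho)\geq\kappa_\rho(\ms{M})\geq\mu(\ms{M}^\perp)\geq1-4\eta$.
\end{proof}

\begin{theorem}\label{thm:size}
Let $d\geq2$ and $\varepsilon\in(0,1]$. Algorithm~\ref{alg:size} always accepts if $|\Weyl(\rho)|\geq K$, and it rejects with probability at least $\frac23$ if $F_K(\rho)\leq1-\varepsilon$. With the uncalibrated sampler it uses at most $10N=O((\lambda+1)/\varepsilon)$ copies and $O(Nn\min\{N,n\})$ time.
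\end{theorem}
\begin{proof}
Let $\ms{A}$ be the span of the samples. By Lemma~\ref{lem:bell}a, $\Weyl(\rho)$ is an isotropic submodule of $\ms{A}^\perp$. Lemma~\ref{lem:L}a gives $|\Weyl(\rho)|\leq d^n/L(\ms{A})$, which proves the first claim. Now assume $F_K(\rho)\leq1-\varepsilon$.

\emph{Case $\lambda=\lfloor\log_{p_1}(d^n/K)\rfloor$.} Reveal an unlimited sequence of samples in pairs. While the current span has $L\leq d^n/K$, Lemma~\ref{lem:growth} shows that the next pair increases $L$ with probability at least $\varepsilon/4$. By Lemma~\ref{lem:L}, each increase multiplies $L$ by a divisor of $d^n$, hence by at least $p_1$. So $L$ exceeds $d^n/K$ after at most $\lambda+1$ increases. This takes at most $4(\lambda+1)/\varepsilon$ pairs in expectation. By Markov's inequality, $N/2$ pairs suffice with probability at least $\frac23$.

\emph{Case $\lambda=n\ell$.} If the algorithm accepts, then $\ms{A}^\perp$ contains an isotropic $\ms{M}$ of size at least $K$. In that event $\mu(\ms{A})\leq\mu(\ms{M}^\perp)\leq F_K(\rho)\leq1-\varepsilon$. Draw one more sample $\y_{N+1}$. By Fact~\ref{fact:modules}d, at most $2n\ell$ of the $N+1$ samples lie outside the span of the others. By symmetry,
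\[
\varepsilon\Pr[\text{accept}]\leq\Pr[\y_{N+1}\notin\ms{A}]\leq\frac{2n\ell}{N+1}\leq\frac\varepsilon{12}.
\]

If $N\leq2n$, the matrix of symplectic products and its Smith normal form take $O(N^2n)$ time. Otherwise we first reduce to $2n$ generators in $O(Nn^2)$ time.
\end{proof}

\begin{remark}\label{rem:tolerant}
If a pure state has $F_K(\psi)\geq1-\varepsilon_1$, then $10N$ copies of it are within trace distance $\sqrt{10N\varepsilon_1}$ of an input that is always accepted. So it is accepted with probability at least $\frac23$ when $\varepsilon_1\leq1/(90N)$. For $K=d^n$ this is a tolerant stabiliser test with $O(1/\varepsilon)$ copies, for $\varepsilon_1$ up to an absolute constant times $\varepsilon$. The tests of~\cite{ADIS25} lose a factor $d^2$ in both quantities.
\end{remark}

\subsection{A matching lower bound}

We hide the informative part of the state in a branch of small weight. The same device is used for the abelian State Hidden Subgroup Problem in~\cite{LCEB26}.

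\begin{theorem}\label{thm:sizelower}
Let $d$ be a power of a prime $p$ and let $0<\varepsilon\leq\frac1{27}$. Any algorithm that distinguishes pure states with $|\Weyl(\psi)|\geq K$ from pure states with $F_K(\psi)\leq1-\varepsilon$, with probability at least $\frac23$, uses at least $(\lambda+1)/(18\varepsilon)$ copies. This holds for arbitrary collective measurements.
\end{theorem}
\begin{proof}
Put $j\triangleq\lfloor\log_p(d^n/K)\rfloor+1$ and $r\triangleq\min\{j,n\}$, so that $r\geq(\lambda+1)/2$. Since $K>1$, we have $p^j\leq d^n$. Choose a submodule $\ms{C}\subseteq\Z_d^n$ of size $p^j$ with $\dim(\ms{C}/p\ms{C})=r$. Let $\eta\triangleq3\varepsilon\leq\frac19$. For a submodule $\ms{D}\subseteq\ms{C}$, let $\pi_{\ms{D}}$ output $\mb{0}$ with probability $1-\eta$ and a uniform element of $\ms{D}$ otherwise. Define
\[
|\psi_{\ms{D}}\rangle\triangleq\sum_{\mb{q}}e^{i\vartheta_{\mb{q}}}\sqrt{\pi_{\ms{D}}(\mb{q})}\,|\mb{q}\rangle
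\]
with independent uniform phases. The positive instances take a uniformly random $\ms{D}$ of index $p$ in $\ms{C}$. Their stabiliser size is at least $d^n/|\ms{D}|\geq K$. The negative instances take $\ms{D}=\ms{C}$.

\emph{The negative instances are far.} The submodule $\ms{H}\triangleq\{(\mb{v},\mb{0}):\mb{v}\cdot\mb{q}=0\ \forall\mb{q}\in\ms{C}\}$ has size $d^n/p^j<K$. Let $\x=(\mb{v},\mb{w})\notin\ms{H}$. If $\mb{w}=\mb{0}$, then $\langle\psi_{\ms{C}}|\W_\x|\psi_{\ms{C}}\rangle=1-\eta$. If $\mb{w}\neq\mb{0}$, we separate the terms $\mb{q}\in\{\mb{0},-\mb{w}\}$ and apply Cauchy--Schwarz to the rest:
\[
|\langle\psi_{\ms{C}}|\W_\x|\psi_{\ms{C}}\rangle|\leq\sum_{\mb{q}}\sqrt{\pi_{\ms{C}}(\mb{q})\pi_{\ms{C}}(\mb{q}+\mb{w})}\leq2\sqrt\eta+\eta\leq1-\eta.
\]
An isotropic $\ms{X}$ of size at least $K$ has at least half of its elements outside $\ms{H}$. By Lemma~\ref{lem:kappa}, $F_{\ms{X}}(\psi_{\ms{C}})^2\leq\frac12+\frac12(1-\eta)^2\leq(1-\eta/3)^2$. Hence $F_K(\psi_{\ms{C}})\leq1-\varepsilon$.

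\emph{The two cases are hard to distinguish.} Averaging $\psi_{\ms{D}}^{\otimes T}$ over the phases removes all coherence between different multisets of basis labels. The result can be prepared by drawing $T$ classical samples from $\pi_{\ms{D}}$ and forming the uniform superposition of their orderings. So it suffices to compare classical samples, even when we are told which of them are the uniform draws.

Suppose there are $u\leq r$ uniform draws. Submodules of index $p$ correspond to hyperplanes of $\ms{C}/p\ms{C}$. Any $u$ elements lie in at least a fraction $(p^{r-u}-1)/(p^r-1)$ of these hyperplanes. The likelihood ratio of the positive to the negative case is therefore at least
\[
p^u\,\frac{p^{r-u}-1}{p^r-1}=1-\frac{p^u-1}{p^r-1}\geq1-\frac ur,
\]
by convexity of $u\mapsto p^u$. So the conditional total variation distance is at most $u/r$, a bound that is trivial for $u>r$. Since $\E u=T\eta$, success requires $T\eta/r\geq\frac13$, that is, $T\geq r/(9\varepsilon)$.
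\end{proof}

\section{Testing Doped Clifford Circuits}

For doped circuits it is enough to read the symplectic products modulo one prime. This removes all dependence on $d$.

\begin{theorem}\label{thm:doped}
Let $t<n/2$ and let $p\mid d$ be prime. Draw $64(2t+1)$ samples $\y_i$ with the uncalibrated sampler, and accept if the matrix $([\y_i,\y_j])_{i,j}$ has rank at most $4t$ modulo $p$. Outputs of $t$-doped Clifford circuits are always accepted. A Haar-random state is accepted with probability at most $\frac29+4d^{2n}e^{-Cd^n}$. The test takes $O((t+1)^2n)$ time.
\end{theorem}
\begin{proof}
We claim that a $t$-doped state satisfies $\Weyl(\psi)^\perp\subseteq\ms{M}+\langle\mb{u}_1,\dots,\mb{u}_{2t}\rangle$ for some isotropic $\ms{M}$ and some vectors $\mb{u}_i$. This holds for $|0\rangle^{\otimes n}$ with $t=0$. Clifford gates preserve it, since they act on labels by symplectic automorphisms. A gate on qudit $i$ preserves every symmetry that acts trivially on that qudit. So the new complement lies in the span of the old one and the two coordinate vectors of qudit $i$. This proves the claim.

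Modulo $p$, the samples thus lie in a space that has an isotropic subspace of codimension at most $2t$. The symplectic product has rank at most $4t$ on such a space, so the test accepts.

By Fact~\ref{fact:levy}, except with probability $4d^{2n}e^{-Cd^n}$ a Haar-random state has trivial unsigned stabiliser group and gap $\frac12$. By Lemma~\ref{lem:bell}c, a sample reduced modulo $p$ then avoids any given proper subspace of $\mathbb{F}_p^{2n}$ with probability at least $\frac38$.

Suppose the current rank is $2j<2n$. Let $B$ be a non-degenerate subspace of dimension $2j$ in the current span modulo $p$. With probability at least $\frac38$, the next sample $\y$ lies outside $B$, so its component $\y'$ in $B^\perp$ is non-zero. With conditional probability at least $\frac38$, the following sample $\z$ has $[\y',\z]\neq0$. Then $B+\langle\y,\z\rangle$ is non-degenerate of dimension $2j+2$. Reaching rank $4t+2\leq2n$ therefore takes at most $\frac{64}9(2t+1)$ pairs in expectation. By Markov's inequality, $32(2t+1)$ pairs fail with probability at most $\frac29$. The running time is dominated by computing the matrix.
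\end{proof}

\begin{thebibliography}{BEGMS26}
\small
\bibitem[ADIS24]{ADIS24} J.~Allcock, J.~F. Doriguello, G.~Ivanyos, and M.~Santha. Beyond Bell sampling: stabilizer state learning and quantum pseudorandomness lower bounds on qudits. arXiv:2405.06357, 2024.
\bibitem[ADIS25]{ADIS25} J.~Allcock, J.~F. Doriguello, G.~Ivanyos, and M.~Santha. Reconquering Bell sampling on qudits: stabilizer learning and testing, quantum pseudorandomness bounds, and more. arXiv:2510.06848, 2025.
\bibitem[AG04]{AG04} S.~Aaronson and D.~Gottesman. Improved simulation of stabilizer circuits. \emph{Phys. Rev. A}, 70:052328, 2004.
\bibitem[BBEM90]{BBEM90} B.~Beauzamy, E.~Bombieri, P.~Enflo, and H.~L. Montgomery. Products of polynomials in many variables. \emph{J. Number Theory}, 36:219--245, 1990.
\bibitem[BEGMS26]{BEGMS26} L.~Bittel, J.~Eisert, W.~Gong, A.~A. Mele, and L.~Schatzki. Adaptivity is all you need: Optimal stabilizer learning using just single-copy measurements. arXiv:2610.02031, 2026.
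\bibitem[BL25]{BL25} L.~Bittel and L.~Leone. Adaptively secure unitary designs with constant non-Clifford cost. arXiv preprint, 2025.
\bibitem[CCHL21]{CCHL21} S.~Chen, J.~Cotler, H.-Y. Huang, and J.~Li. Exponential separations between learning with and without quantum memory. In \emph{FOCS}, 2021.
\bibitem[CGY24]{CGY24} S.~Chen, W.~Gong, and Q.~Ye. Optimal tradeoffs for estimating Pauli observables. In \emph{FOCS}, 2024.
\bibitem[CK26]{CK26} G.~Cho and D.~Kim. Single-copy stabilizer learning: average case and worst case. arXiv:2604.24099, 2026.
\bibitem[GIKL24]{GIKL24} S.~Grewal, V.~Iyer, W.~Kretschmer, and D.~Liang. Improved stabilizer estimation via Bell difference sampling. In \emph{STOC}, 2024.
\bibitem[GIKL25]{GIKL25} S.~Grewal, V.~Iyer, W.~Kretschmer, and D.~Liang. Efficient learning of quantum states prepared with few non-Clifford gates. \emph{Quantum}, 2025. arXiv:2305.13409.
\bibitem[GNW21]{GNW21} D.~Gross, S.~Nezami, and M.~Walter. Schur--Weyl duality for the Clifford group with applications: Property testing, a robust Hudson theorem, and de Finetti representations. \emph{Comm. Math. Phys.}, 385:1325--1393, 2021.
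\bibitem[Got97]{Got97} D.~Gottesman. \emph{Stabilizer codes and quantum error correction}. PhD thesis, Caltech, 1997.
\bibitem[HEC25]{HEC25} M.~Hinsche, J.~Eisert, and J.~Carrasco. The abelian state hidden subgroup problem: Learning stabilizer groups and beyond. arXiv:2505.15770, 2025.
\bibitem[HS26]{HS26} I.~Holt and S.~Subramanian. Learning quantum symmetries. arXiv:2609.38085, 2026.
\bibitem[LCEB26]{LCEB26} Y.~Liu, J.~Carrasco, J.~Eisert, and A.~Bellante. The power of oracle access: Optimal sample and query complexity of the abelian state hidden subgroup problem. arXiv:2609.35656, 2026.
\bibitem[Led01]{Led01} M.~Ledoux. \emph{The concentration of measure phenomenon}. American Mathematical Society, 2001.
\bibitem[LW86]{LW86} N.~Littlestone and M.~K. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.
\bibitem[MG22]{MG22} F.~Montealegre-Mora and D.~Gross. Duality theory for Clifford tensor powers. arXiv:2208.01688, 2022.
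\bibitem[Mon17]{Mon17} A.~Montanaro. Learning stabilizer states by Bell sampling. arXiv:1707.04012, 2017.
\bibitem[NTGK25]{NTGK25} J.~N\"oller, V.~T. Tran, M.~Gachechiladze, and R.~Kueng. An infinite hierarchy of multi-copy quantum learning tasks. arXiv:2510.08070, 2025.
\bibitem[QXFL26]{QXFL26} W.~Qi, B.~Xu, S.~Feng, and L.~Li. Agnostic learning of qudit stabilizer states. arXiv:2607.15559, 2026.
\bibitem[Sto96]{Sto96} A.~Storjohann. Near optimal algorithms for computing Smith normal forms of integer matrices. In \emph{ISSAC}, 1996.
\end{thebibliography}

\end{document}
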